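# Feasible Neural Decision Rules of Polylogarithmic Depth for Constrained Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural decision rule is meant to replace an optimization solver with a short forward pass, yet under general linear constraints it typically still calls a solver to make its output feasible. We prove that for Gaussian contexts this call can be removed at a polylogarithmic cost in depth. For every polytope, and every smooth convex cost whose gradient is given by a ReLU network, we construct a polynomial-size network that is feasible at every input and near-optimal in expectation. Its depth is polynomial in the inverse accuracy and the logarithm of the problem size, whatever the conditioning of the constraints. The construction rests on a dimension-free warm-start theorem. After one sampled instance has been solved, the projection of an independent instance onto a polytope with $m$ constraints takes $\mathcal O(\epsilon^{-1}\log^6(m/\epsilon))$ interior-point iterations, where $\epsilon$ is the normalized root-mean-square error. Depth is needed: on an explicit polytope, feasible one-hidden-layer networks of any width require exponentially large weights to earn a constant fraction of the optimum.

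## 1 Introduction

In contextual stochastic optimization (CSO), a decision maker sees covariates and then chooses an action under uncertainty. In inventory control or grid operation, the same constraints recur over many instances while the context changes. This repetition motivates computing a decision rule once, offline, and evaluating it cheaply afterwards [Ban and Rudin, 2019, Van Hentenryck, 2025].

The main obstacle is feasibility. An optimization layer guarantees it by placing a solver inside the network [Amos and Kolter, 2017]. Liu et al. [2025] remove the solver from training by fitting one-hidden-layer networks to an augmented Lagrangian. Their rule still solves a projection problem for each new context, and their analysis assumes that the optimal rule is realizable by the network. A basic question remains: can a feasible, near-optimal rule be much shallower than the solver it replaces?

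Worst-case theory is discouraging. Linear programming is P-complete [Dobkin et al., 1979]. In dimension $d$, the interior-point method of Lee and Sidford [2019] uses about $\sqrt d$ sequential iterations. Classical warm-start guarantees require the new instance to be close to the old one [Yıldırım and Wright, 2002], whereas two independent Gaussian instances are at distance of order $\sqrt d$.

In this paper, we answer the question affirmatively for arbitrary polytopes and Gaussian contexts. We smooth the projection so that the logarithm of each slack and each multiplier is a Lipschitz function of the input. We then rotate a presolved context into the new one. Along this arc the velocity is independent of the position, so all these logarithms move slowly, although the arc is long. A clipped primal-dual iteration follows the arc using only this coordinatewise control. The resulting iteration count is polylogarithmic, and it yields an exactly feasible network of polylogarithmic depth. We complement this with an exponential lower bound for the architecture of Liu et al. [2025].

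## 2 Model Setup

### 2.1 Contextual Stochastic Optimization

Let $X\in\mathbb R^{d_{\mathcal X}}$ be the context, $Z$ the outcome, and $\Psi(y,Z)$ the cost of decision $y$. Write $\psi(y,x)=\mathbb E[\Psi(y,Z)\mid X=x]$. The feasible set is a bounded polytope
$$\mathcal Y=\{y\in\mathbb R^d: Ay\le b\},\qquad A\in\mathbb R^{m\times d},$$
with nonempty interior and nonzero rows $a_j^{\mathsf T}$. In particular, $A$ has rank $d$ and $m>d$. Equality constraints are handled by taking orthonormal coordinates on the affine hull. We write $\Pi$ for the Euclidean projection onto $\mathcal Y$.

A rule $f$ is *feasible* if $f(x)\in\mathcal Y$ for every $x$. Its regret against the best measurable rule is
$$\operatorname{Reg}(f)=\mathbb E\Big[\psi(f(X),X)-\min_{y\in\mathcal Y}\psi(y,X)\Big].$$

Products, quotients, powers and logarithms of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean. For $w>0$ we set $\langle u,v\rangle_w=\sum_jw_ju_jv_j$, with norm $\|\cdot\|_w$. The letters $C,c$ and all implied constants are absolute.

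### 2.2 Smoothed Projection

Set $\alpha=1/\log(8m)<1/2$. For $\xi\in\mathbb R^m$, let $P(\xi)$ be the orthogonal projector onto the range of $\operatorname{diag}(e^{\xi/2})A$. Its diagonal $\sigma(\xi)$ is the vector of leverage scores. Given a smoothing parameter $\mu>0$, define
$$W(\xi)=\sigma(\xi)+\frac1m,\qquad G(z,s)=\log\frac{zs}{\mu}-\log W\big((1-\alpha)\log z-(1+\alpha)\log s\big).$$
Appendix B constructs, smoothly in $u\in\mathbb R^d$, a solution $(y,z,s)$ of
$$y=u-A^{\mathsf T}z,\qquad s=b-Ay,\qquad z,s>0,\qquad G(z,s)=0. \tag{1}$$
We call it the *center* of $u$ and write
$$\Pi_\mu(u)=y,\qquad \Theta(u)=(\log z,\log s)\in\mathbb R^{2m}.$$
Up to parameters, the condition $G=0$ is the Lewis-weight centrality condition of Lee and Sidford [2019], in the form given by van den Brand et al. [2020].

### 2.3 Warm Start and Tracking Algorithm

Suppose we wish to project $h(X)$, where $h$ is, for example, a trained network. Offline, we draw one independent context $X_0$ and compute the center of $h(X_0)$, which is a convex program. Online, we form the arc
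$$X^k=\cos\Big(\frac{\pi k}{2K}\Big)X_0+\sin\Big(\frac{\pi k}{2K}\Big)X,\qquad k=0,\dots,K, \tag{2}$$
and run Algorithm 1 on $u_k=h(X^k)$. The operation $\operatorname{clip}$ truncates each entry to $[-\theta,\theta]$, where $\theta=c_0\alpha$ for a small absolute constant $c_0$.

**Algorithm 1** Clipped primal-dual tracking

1. **Input:** points $u_1,\dots,u_K$ and an inner iteration count $N$.
2. **Initialize:** $(z,s)$ from the center of $u_0$.
3. **For** $k=1,\dots,K$:
   - Set $r\leftarrow0$ and repeat $N$ times:
     - Solve $\;p+q=r,\quad y=u_k-A^{\mathsf T}(z(1+p)),\quad s(1+q)=b-Ay\;$ for $(y,p,q)$.
     - $g\leftarrow\operatorname{clip}(p-q)$.
     - $z'\leftarrow z\,(1+\frac{r+g}2)$ and $s'\leftarrow s\,(1+\frac{r-g}2)$.
     - $r\leftarrow\operatorname{clip}\big(r-\frac{\alpha}{18}G(z',s')\big)$.
   - Set $(z,s)\leftarrow(z',s')$ and $y_k\leftarrow y$.
4. **Output:** $y_1,\dots,y_K$.

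With $D=\operatorname{diag}(z/s)$, the linear equations reduce to
$$(I+A^{\mathsf T}DA)\,y=u_k-A^{\mathsf T}\big(z(2+r)-Db\big). \tag{3}$$
Each inner iteration thus costs one linear solve and one leverage-score computation.

## 3 Main Results

We work in exact real arithmetic and make the following assumption throughout.

**Assumption 1.** $X\sim\mathcal N(0,I_{d_{\mathcal X}})$.

Means and covariances can be absorbed into $h$ or $\psi$. So can an invertible Lipschitz transformation of the features, which covers independent uniform features after a quantile transform.

**Theorem 1** (Dimension-free warm start)**.** *Let $h:\mathbb R^{d_{\mathcal X}}\to\mathbb R^d$ be $L$-Lipschitz and let $\epsilon,\delta\in(0,1/2)$. For suitable $\mu,K,N$ with*
$$KN=\mathcal O\Big(\frac1\epsilon\log^6\frac m{\epsilon\delta}\Big),$$
*the following holds with probability at least $1-\delta$ over $X_0$:*
$$\mathbb P_X\Big(y_K\in\mathcal Y\ \text{ and }\ \|y_K-\Pi(h(X))\|\le\epsilon L\sqrt d\Big)\ge1-\delta.$$

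The count depends on the polytope only through $\log m$. It involves no condition number, diameter, Slater margin or bit length. For an isotropic input $h(X)=\bar u+LX$ with arbitrary mean $\bar u$, the error is an $\epsilon$ fraction of the typical size of the random part of the input.

To treat general costs, we add a regularity condition.

**Assumption 2.** The function $\psi(\cdot,x)$ is convex and differentiable on $\mathbb R^d$. Its gradient $F=\nabla_y\psi$ satisfies
$$\|F(y,x)-F(y',x')\|\le\ell\,(\|y-y'\|+\|x-x'\|).$$
Moreover, $\|y\|\le R$ on $\mathcal Y$.

A *network over* a map is a feedforward composition of affine maps, ReLU units and copies of that map, each copy counting as one unit. If the map is itself a ReLU network, so is the composition, with depth and size multiplied by at most those of the map.

**Theorem 2** (Feasible rules of polylogarithmic depth)**.** *Let $\epsilon,\delta\in(0,1/2)$ and $n\ge\max\{m,d_{\mathcal X}\}$. In each case below, one sample $X_0$ determines a feasible network $f$ with*
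$$\text{depth}\le\big(\epsilon^{-1}\log(n/\delta)\big)^C,\qquad \text{size}\le\big(n\,\epsilon^{-1}\log(1/\delta)\big)^C,$$
*and the stated guarantee holds with probability at least $1-\delta$ over $X_0$.*

*(a) If $h$ is $L$-Lipschitz, then $f$ is a network over $h$, and*
$$\mathbb P_X\big(\|f(X)-\Pi(h(X))\|\le\epsilon L\sqrt d\big)\ge1-\delta.$$

*(b) If Assumption 2 holds and also $n\ge\max\{R,\|F(0,0)\|/\ell\}$, then $f$ is a network over $F$, and*
$$\operatorname{Reg}(f)\le\epsilon\,\ell\,(R^2+d).$$

*The weights are explicit in terms of one center in case (a) and $\lceil2/\epsilon\rceil$ centers in case (b).*

Part (a) removes a polyhedral projection layer placed after any Lipschitz network. Part (b) assumes nothing about the optimal rule or its multipliers. For a cost averaged over $d$ bounded decisions, the natural scaling is $\ell=\mathcal O(1/d)$ and $R^2=\mathcal O(d)$, which gives regret $\mathcal O(\epsilon)$.

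The squared newsvendor and battery costs in Liu et al. [2025] have piecewise linear gradients. For them, $F$ is a ReLU network whenever $Z$ is a ReLU function of $X$ plus independent, finitely supported noise.

Our last result concerns one-hidden-layer networks of finite or infinite width,
$$f(x)=\gamma_0+\int\gamma\,\big[\chi(v^{\mathsf T}x+\beta)-\chi(\beta)\big]\,d\nu(\gamma,v,\beta),\qquad B=\int\|\gamma\|\|v\|\,d\nu<\infty. \tag{4}$$
Here $\chi$ is any 1-Lipschitz activation and $\nu$ is a probability measure.

**Theorem 3** (One hidden layer is not enough)**.** *Let $d=d_{\mathcal X}$ be a power of two, and let $H$ be an orthogonal matrix with entries $\pm d^{-1/2}$. Take*
$$\mathcal Y=\{y:\|y\|_\infty\le1,\ \|Hy\|_\infty\le1\},\qquad\psi(y,x)=-x^{\mathsf T}y.$$
*The optimal expected reward is at least $d/4$. Every feasible rule of the form (4) has expected reward at most $6d^{3/4}\lceil\log_2(B+4)\rceil$.*

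With one hidden layer, a constant fraction of the optimum therefore requires $B\ge2^{\Omega(d^{1/4})}$. On the same instance, Theorem 2(b) attains a $1-\epsilon$ fraction with polynomial size and depth $\operatorname{poly}(\epsilon^{-1}\log d)$.

## 4 Conclusion

When the constraints are fixed and the context is Gaussian, one solved instance reduces the sequential cost of approximate, feasible projection to a polylogarithm. Neural decision rules can then be feasible and near-optimal without a solver, although one hidden layer does not suffice.

The results have limits. The weights are constructed, and we make no claim that gradient training finds them. The cost model is taken as given, and the logarithmic exponents are not optimized. The accuracy scale $L\sqrt d$ suits inputs that fluctuate in many directions. A dimension-free bound relative to the total variance of a low-rank input remains open, as does the extension to general convex constraints.

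# A Related Literature

**Constraints in Neural Networks.** Iterative correction layers reduce violations at rates that depend on the conditioning of the constraints [Donti et al., 2021, Goertzen et al., 2026]. Findeisen et al. [2026] give a feasible layer of prescribed depth for an ellipsoid. Radial rescaling guarantees feasibility for general sets [Tordesillas et al., 2023], but need not approximate the projection. We use it only as a final safeguard. Qian et al. [2024] simulate interior-point methods by networks whose depth is polynomial in the problem size. Depth separations for function approximation go back to Eldan and Shamir [2016] and Daniely [2017]. In Theorem 3 the cost is linear and the obstruction comes from feasibility. Its proof adapts the polynomial method of Nisan and Szegedy [1994].

**Parallel Optimization and Warm Starts.** At low accuracy, about $d^{1/3}$ rounds suffice for Lipschitz convex minimization [Bubeck et al., 2019] and for $\ell_\infty$ regression [Jambulapati et al., 2022]. Polylogarithmic depth is known under special structure, notably packing and covering [Luby and Nisan, 1993, Diakonikolas and Kornowski, 2026]. Those are worst-case results without preprocessing. Theorem 1 allows every constraint matrix, in exchange for a random input and one offline solve. The guarantees for learned warm starts in Sambharya et al. [2023] depend on a problem-specific contraction rate.

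**Origins of the Techniques.** Mizuno et al. [1993] argued heuristically that random Newton directions should permit long steps. Here the randomness is supplied by the rotation in the Maurey–Pisier proof of Gaussian concentration [Pisier, 1986]. The barrier and the sensitivity calculus in Appendices B and D.1 are adapted from Lee and Sidford [2019] and van den Brand et al. [2020], and we reprove what we need. The use of Hessian stability on $\ell_\infty$ boxes appears in Cohen et al. [2017] and Allen-Zhu et al. [2017].

# B Derivation of the Smoothed Projection

Let $J=J(\xi)$ be the Jacobian of $\xi\mapsto\log W(\xi)$.

**Lemma 1.** *For every $\xi$, with $w=W(\xi)$:*

1. *$1/m\le w_j\le2$ and $\sum_jw_j=d+1$.*
2. *$J$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, with spectrum in $[0,1]$.*
3. *$\|Jv\|_\infty\le2\|v\|_\infty$ and $|(Jv)_j|\le|v_j|+\|v\|_w$ for all $v$ and $j$.*

*Proof.* The first claim holds because $P$ is a projector of rank $d$. Differentiating $\sigma_j=e^{\xi_j}a_j^{\mathsf T}(A^{\mathsf T}\operatorname{diag}(e^\xi)A)^{-1}a_j$ gives
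$$w_j(Jv)_j=\sigma_jv_j-\sum_lP_{jl}^2v_l.$$
Since $\sum_lP_{jl}^2=\sigma_j$, the matrix on the right is a graph Laplacian, hence positive semidefinite. It is at most $\operatorname{diag}(\sigma)$ by the Schur product theorem. This proves the second claim, and the row sums give the $\ell_\infty$ bound. Finally, Cauchy–Schwarz and $P_{jl}^2\le\sigma_j\sigma_l$ give $\sum_lP_{jl}^2|v_l|\le\sigma_j\|v\|_w$. □

For $y$ in the interior of $\mathcal Y$, put $s=b-Ay$ and define, for $w>0$,
$$\Phi(y,w)=\frac{1}{1-\alpha}\log\det\big(A^{\mathsf T}\operatorname{diag}(w^{1-\alpha}s^{-2})A\big)-\sum_jw_j+\frac1m\sum_j\log w_j.$$
The first term is concave in $w$, because $\log\det$ is concave and monotone. So $\Phi$ has a negative definite Hessian in $w$. It tends to $-\infty$ at infinity and at the boundary of the positive orthant. It therefore has a unique maximizer $w=w(y)$, smooth in $y$, whose stationarity condition is
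$$w=W\big((1-\alpha)\log w-2\log s\big). \tag{5}$$
Define the barrier
$$\phi(y)=\frac{1-\alpha}2\,\Phi(y,w(y))-\frac1m\sum_j\log s_j.$$
The envelope theorem gives $\nabla\phi=A^{\mathsf T}(w/s)$. Since $\Phi(y,w(y))\ge\Phi(y,\mathbf 1)$ is bounded below on the interior, $\phi$ tends to infinity at the boundary of $\mathcal Y$.

Differentiate in a direction $\dot y$, and write $v=\dot s/s$ and $\omega=\dot w/w$. Equation (5) yields
$$\omega=J\big((1-\alpha)\omega-2v\big),\quad\text{so}\quad\omega=-Mv,\qquad M=2J\big(I-(1-\alpha)J\big)^{-1}. \tag{6}$$
By Lemma 1, $M$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, with spectrum in $[0,2/\alpha]$. Hence
$$\dot y^{\mathsf T}\nabla^2\phi\,\dot y=\sum_jw_jv_j(v_j-\omega_j)=\|v\|_w^2+\langle v,Mv\rangle_w, \tag{7}$$
and $\phi$ is convex. We set
$$\Pi_\mu(u)=\arg\min_y\ \tfrac12\|y-u\|^2+\mu\phi(y),\qquad z=\mu w/s.$$
The minimizer is interior and smooth in $u$, and it satisfies $y=u-A^{\mathsf T}z$. Adding a constant vector to $\xi$ does not change $W(\xi)$, so (5) gives $G(z,s)=0$. This establishes (1).

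# C Performance Guarantees

We bound in turn the smoothing bias, the movement of the center along the arc, the tracking error, and the error of a ReLU implementation.

### C.1 Smoothing Bias and Stability

**Proposition 1.** *The map $\Pi_\mu$ is 1-Lipschitz. For all $u\in\mathbb R^d$ and $y\in\mathcal Y$,*
$$\langle u-\Pi_\mu(u),\,y-\Pi_\mu(u)\rangle\le2\mu d,\qquad\|\Pi_\mu(u)-\Pi(u)\|^2\le2\mu d. \tag{8}$$
*Each coordinate of $\Theta$ is $\Lambda$-Lipschitz, where $\Lambda=3\alpha^{-3/2}\mu^{-1/2}$.*

A constant $\mu$ thus costs a constant error per coordinate, while $\Lambda$ is only polylogarithmic.

### C.2 Variation along the Gaussian Arc

**Proposition 2.** *Let $h$ be $L$-Lipschitz, $\kappa\ge\max\{2,L/\sqrt\mu\}$, and $K=\lceil C\kappa\log^3(m\kappa/\delta)\rceil$. With probability at least $1-(\delta/\kappa)^2$ over $(X_0,X)$,*
$$\max_{1\le k\le K}\big\|\Theta(h(X^k))-\Theta(h(X^{k-1}))\big\|_\infty\le\theta/16.$$

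The deterministic Lipschitz bound would lose a further factor of order $\sqrt{d_{\mathcal X}}$.

### C.3 Tracking Error Bound

Call a sequence $u_0,\dots,u_K$ *slow* if $\|\Theta(u_k)-\Theta(u_{k-1})\|_\infty\le\theta/8$ for all $k$. Consecutive centers may still be far apart in the weighted Euclidean norm that governs Newton's method. The clipping in Algorithm 1 makes coordinatewise closeness sufficient.

**Proposition 3.** *Let $\tau\in(0,1]$ and $N=\lceil C\alpha^{-2}\log(m/\tau)\rceil$. On a slow sequence, Algorithm 1 returns $y_k\in\mathcal Y$ with $\|y_k-\Pi_\mu(u_k)\|\le\tau\sqrt\mu$ for all $k$.*

### C.4 Network Realization

**Proposition 4.** *Fix $u_0$, $K$, $R_0\ge1$ and $\mu,\tau\in(0,1]$, and let $\Gamma=K+\log\frac{2mR_0}{\mu\tau}$. There is a ReLU network $(u_1,\dots,u_K)\mapsto(\hat y_1,\dots,\hat y_K)$ of depth $\Gamma^{\mathcal O(1)}$ and size $(m\Gamma)^{\mathcal O(1)}$ with the following properties.*

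1. *For every input, all $\hat y_k$ lie in $\mathcal Y$.*
2. *If $u_0,\dots,u_K$ is slow and $\max_k\|u_k-u_0\|\le R_0$, then $\max_k\|\hat y_k-\Pi_\mu(u_k)\|\le2\tau$.*

### C.5 Combining the Bounds

We use the following consequence of Markov's inequality. If an event has probability at most $\delta^2$ over $(X_0,X)$, then with probability at least $1-\delta$ over $X_0$, its conditional probability is at most $\delta$.

*Proof of Theorem 1.* Take $\mu=\epsilon^2L^2/8$, $\kappa=3/\epsilon$ and $\tau=1$. By Proposition 2, the sequence $h(X^k)$ is slow except with probability $\delta^2$. In that case Proposition 3 gives $y_K\in\mathcal Y$, and together with (8),
$$\|y_K-\Pi(h(X))\|\le\sqrt\mu+\sqrt{2\mu d}\le\epsilon L\sqrt d.$$
The values of $K$ and $N$ give the iteration count. □

*Proof of Theorem 2(a).* Rescale the decisions so that $L=1$. Keep $\mu$ and $K$ as above, and take $\tau=\epsilon/4$ and $R_0=4n/\delta^2$. Feed $u_k=h(X^k)$ into the network of Proposition 4 and output $\hat y_K$. For fixed $X_0$, the points $X^k$ are affine in $X$, so this is a feasible network over $h$.

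We have $\|u_k-u_0\|\le\|X_0\|+\|X\|$, which exceeds $R_0$ with probability at most $\delta^2/2$. Slowness fails with probability at most $\delta^2/2$. Outside these events, the error is at most $2\tau+\sqrt{2\mu d}\le\epsilon\sqrt d$. □

*Proof of Theorem 2(b).* Take $T=\lceil2/\epsilon\rceil$ and $\mu=\epsilon/8$. Define ideal projected-gradient iterates by $f_0=0$ and
$$h_t(x)=f_{t-1}(x)-F(f_{t-1}(x),x)/\ell,\qquad f_t=\Pi_\mu\circ h_t.$$
The map $y\mapsto y-F(y,x)/\ell$ is 1-Lipschitz, since $\psi(\cdot,x)$ is convex and $\ell$-smooth. By induction, $h_t$ and $f_t$ are $t$-Lipschitz.

Fix $x$ and $y\in\mathcal Y$, and suppress $x$. Smoothness, convexity and (8) give
$$\begin{aligned}\psi(f_t)-\psi(y)&\le\ell\langle f_{t-1}-h_t,\,f_t-y\rangle+\tfrac\ell2\|f_t-f_{t-1}\|^2\\&\le\tfrac\ell2\big(\|f_{t-1}-y\|^2-\|f_t-y\|^2\big)+2\ell\mu d.\end{aligned}$$
Thus $\bar f=T^{-1}\sum_{t=1}^Tf_t$ has regret at most $\ell R^2/(2T)+2\ell\mu d\le\epsilon\ell(R^2+d)/4$ at every $x$.

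Now take $\kappa=T/\sqrt\mu$, $K$ as in Proposition 2, and $R_0=4nT/\delta^2+1$. Stack $T$ networks from Proposition 4. The $t$-th has $u_0=h_t(X_0)$ and receives the inputs
$$\hat u_{t,k}=\hat y_{t-1,k}-F(\hat y_{t-1,k},X^k)/\ell,\qquad\hat y_{0,k}=0.$$
Output $f(X)=T^{-1}\sum_{t=1}^T\hat y_{t,K}$. This lies in $\mathcal Y$ for every input.

Except with probability $\delta^2$, the conclusion of Proposition 2 holds for all of $h_1,\dots,h_T$, and $\|X_0\|+\|X\|\le4n/\delta^2$. Choose $\tau$ with $4T\tau\Lambda\le\theta/16$. On this event we claim that
$$\|\hat y_{t,k}-f_t(X^k)\|\le2t\tau\quad\text{for all }t,k.$$
Indeed, the claim for $t-1$ puts $\hat u_{t,k}$ within $2(t-1)\tau$ of $h_t(X^k)$. By Proposition 1, the input sequence of the $t$-th network is then slow, and it stays within $R_0$ of $h_t(X_0)$. Proposition 4 and the 1-Lipschitz property of $\Pi_\mu$ give the claim for $t$. In particular, $\|f(X)-\bar f(X)\|\le2T\tau$.

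On $\mathcal Y$, the function $\psi(\cdot,X)$ has Lipschitz constant at most $\ell(2n+\|X\|)$, whose $L^2$ norm is at most $3n\ell$. On the exceptional event we use $\|f-\bar f\|\le2R$ and Cauchy–Schwarz. With probability at least $1-\delta$ over $X_0$, this gives
$$\operatorname{Reg}(f)\le\tfrac14\epsilon\ell(R^2+d)+3n\ell\big(2T\tau+2R\sqrt\delta\big).$$
Take $\tau=(\epsilon/n)^C$, and replace $\delta$ by $\min\{\delta,\tau\}$ throughout. The regret bound follows, and $\Gamma$ is polynomial in $\epsilon^{-1}\log(n/\delta)$. □

# D Omitted Proofs

### D.1 Proofs for Section C.1

*Proof of Proposition 1.* A proximal map of a convex function is 1-Lipschitz. If $z,s$ belong to the center of $u$ and $y\in\mathcal Y$, then
$$\langle u-\Pi_\mu(u),\,y-\Pi_\mu(u)\rangle=z^{\mathsf T}\big(s-(b-Ay)\big)\le z^{\mathsf T}s=\mu(d+1)\le2\mu d.$$
Take $y=\Pi(u)$ and add the inequality $\langle u-\Pi(u),\Pi_\mu(u)-\Pi(u)\rangle\le0$. This proves (8).

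Now differentiate the center in a unit direction $\dot u$, with $v,\omega$ as in (6). Since $\dot y+\mu\nabla^2\phi\,\dot y=\dot u$, equation (7) gives
$$\mu\big(\|v\|_w^2+\langle v,Mv\rangle_w\big)=\langle\dot y,\dot u-\dot y\rangle\le\tfrac14.$$
Put $\rho=1/(2\sqrt\mu)$. Then $\|v\|_w\le\rho$ and $\|\omega\|_w=\|Mv\|_w\le\sqrt{2/\alpha}\,\rho$.

The vector $w^{(1-\alpha)/2}v$ lies in the range of the projector associated with (5). Therefore
$$w_j^{1-\alpha}v_j^2\le\sigma_j\sum_lw_l^{1-\alpha}v_l^2\le w_j\,m^\alpha\|v\|_w^2.$$
Since $(2m)^\alpha\le e$, we obtain $|v_j|\le\sqrt e\,\rho$. Next, Lemma 1 applied to (6) gives
$$|\omega_j|\le(1-\alpha)|\omega_j|+2|v_j|+\|\omega\|_w+2\|v\|_w.$$
Rearranging,
$$|\omega_j|\le\alpha^{-1}\big(2\sqrt e+2+\sqrt{2/\alpha}\big)\rho.$$
The derivatives of $\log s_j$ and $\log z_j$ are $v_j$ and $\omega_j-v_j$. For $\alpha\le1/2$, both are at most $6\alpha^{-3/2}\rho=\Lambda$ in absolute value. □

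### D.2 Proofs for Section C.2

*Proof of Proposition 2.* Let $\varphi$ be a coordinate of $\Theta\circ h$, so that $\varphi$ is $\Lambda L$-Lipschitz. Write $X(t)=X_0\cos t+X\sin t$. For each $t$, the vectors $X(t)$ and $X'(t)$ are independent standard Gaussians.

Put $\Delta=\pi/(2K)$. If $\varphi$ is smooth, Jensen's inequality gives, for every real $\lambda$,
$$\mathbb E\,e^{\lambda(\varphi(X^k)-\varphi(X^{k-1}))}\le\frac1\Delta\int_{(k-1)\Delta}^{k\Delta}\mathbb E\,e^{\lambda\Delta\langle\nabla\varphi(X(t)),X'(t)\rangle}\,dt\le e^{(\lambda\Delta\Lambda L)^2/2}.$$
Mollification extends the bound to Lipschitz $\varphi$. Apply the Chernoff bound at level $\theta/16$, and take a union over the $2m$ coordinates and $K$ increments. The failure probability is at most
$$4mK\exp\big(-c\,\alpha^5K^2/\kappa^2\big).$$
This is at most $(\delta/\kappa)^2$ when the constant in $K$ is large enough. □

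### D.3 Proofs for Section C.3

*Proof of Proposition 3.* We show by induction that after step $k$, the vector $(\log z,\log s)$ is within $\theta/8$ of $\Theta(u_k)$ in $\ell_\infty$. This is true for $k=0$.

Consider step $k$, and let $(y^*,z^*,s^*)$ be the center of $u_k$. By slowness and induction, $(\log z,\log s)$ is within $\theta/4$ of $\Theta(u_k)$. Define
$$p^*=z^*/z-1,\qquad q^*=s^*/s-1,\qquad r^*=p^*+q^*,\qquad g^*=p^*-q^*.$$
Then $r^*$ and $g^*$ lie in the box $\mathcal Q=[-\theta,\theta]^m$. The triple $(y^*,p^*,q^*)$ solves the linear equations of the algorithm at $r=r^*$. Put $w=zs/\mu$, so that $1/(2m)\le w_j\le4$. A prefix $\Delta$ denotes the difference between a current quantity and its starred value.

*Step 1: the linear solve is nonexpansive.* Subtracting the linear equations gives $\Delta y=-A^{\mathsf T}(z\Delta p)$ and $s\Delta q=-A\Delta y$. Hence
$$\mu\langle\Delta p,\Delta q\rangle_w=\|\Delta y\|^2\ge0.$$
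Since $\Delta r=\Delta p+\Delta q$, this implies $\|\Delta p-\Delta q\|_w\le\|\Delta r\|_w$. Clipping is nonexpansive in $\|\cdot\|_w$ and fixes $g^*$. We conclude that
$$\|\Delta g\|_w\le\|\Delta r\|_w,\qquad\|\Delta q\|_w\le\|\Delta r\|_w,\qquad\|\Delta y\|\le\sqrt\mu\,\|\Delta r\|_w. \tag{9}$$

*Step 2: the residual is aligned with the error.* On $\mathcal Q\times\mathcal Q$, define
$$\mathcal G(r,g)=G\Big(z\big(1+\tfrac{r+g}2\big),\ s\big(1+\tfrac{r-g}2\big)\Big),$$
so that $\mathcal G(r^*,g^*)=0$. Fix a point of $\mathcal Q\times\mathcal Q$. Let $\tilde w$ and $J$ be the values there of $W$ and of the Jacobian of $\log W$. The $\ell_\infty$ bound in Lemma 1 shows that, entrywise,
$$\tilde w=(1+\mathcal O(\theta))\,z^*s^*/\mu=(1+\mathcal O(\theta))\,w.$$
By the chain rule, the derivative of $\mathcal G$ at this point in the direction $(\Delta r,\Delta g)$ is
$$\big(I-(1-\alpha)J\big)\frac{\Delta r+\Delta g}{2+\mathcal O(\theta)}+\big(I+(1+\alpha)J\big)\frac{\Delta r-\Delta g}{2+\mathcal O(\theta)},$$
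where the divisions are entrywise. Up to an error of $w$-norm $\mathcal O(\theta)\|\Delta r\|_w$, this equals
$$\Delta r+\alpha J\Delta r-J\Delta g.$$
Assume $\Delta r\neq0$, and let $t=\|J\Delta r\|_{\tilde w}/\|\Delta r\|_{\tilde w}\in[0,1]$. Self-adjointness, the inequality $J\succeq J^2$ and (9) give
$$\langle\Delta r,\ \Delta r+\alpha J\Delta r-J\Delta g\rangle_{\tilde w}\ge\big(1+\alpha t^2-t-\mathcal O(\theta)\big)\|\Delta r\|_{\tilde w}^2.$$
Since $\alpha\le1/2$, we have $1+\alpha t^2-t\ge\alpha$ on $[0,1]$. The derivative also has norm at most $(2+\alpha+\mathcal O(\theta))\|\Delta r\|_{\tilde w}$. Replacing $\tilde w$ by $w$ changes only the $\mathcal O(\theta)$ terms.

Integrate along the segment from $(r^*,g^*)$ to $(r,g)$, which stays in $\mathcal Q\times\mathcal Q$. If $c_0$ is small enough, we get
$$\langle\Delta r,\mathcal G(r,g)\rangle_w\ge\tfrac\alpha2\|\Delta r\|_w^2,\qquad\|\mathcal G(r,g)\|_w\le3\|\Delta r\|_w.$$

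*Step 3: contraction.* Clipping fixes $r^*$. Each update therefore multiplies $\|\Delta r\|_w^2$ by at most
$$1-\frac{\alpha^2}{18}+\frac{9\alpha^2}{18^2}=1-\frac{\alpha^2}{36}.$$
Initially $\|\Delta r\|_w\le2\theta\sqrt m$. By the choice of $N$, the last inner iteration starts with $\|\Delta r\|_w\le\tau\theta/(32\sqrt m)$.

Now (9) gives $\|\Delta y\|\le\tau\sqrt\mu$, and it bounds $\Delta r,\Delta g,\Delta q$ by $\theta/16$ in $\ell_\infty$. Thus $b-Ay=s(1+q)>0$, and $(\log z',\log s')$ is within $\theta/8$ of $\Theta(u_k)$. This closes the induction. □

### D.4 Proofs for Section C.4

We use the following result of Yarotsky [2017]. For $S\ge2$ and $\eta\in(0,1)$, a ReLU network of size and depth $\mathcal O(\log(S/\eta))$ approximates multiplication on $[-S,S]^2$ to uniform error $\eta$.

*Proof of Proposition 4.*

*Step 1: removing the conditioning.* Centers and Algorithm 1 are equivariant under translations and under positive rescalings of the constraints. We may therefore assume $\Pi_\mu(u_0)=0$ and $b=\mathbf 1$. Then $u_0=A^{\mathsf T}z_0$, where the multiplier $z_0$ has entries in $[\mu/m,2\mu]$.

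Set $V=(I+A^{\mathsf T}A)^{-1/2}$ and $\tilde A=AV$. Since $V^2+\tilde A^{\mathsf T}\tilde A=I$, both matrices have norm at most one. Substituting $y=V\zeta$ turns (3) into
$$(V^2+\tilde A^{\mathsf T}D\tilde A)\,\zeta=V(u_k-u_0)-\tilde A^{\mathsf T}\big(z(2+r)-D\mathbf 1-z_0\big),$$
and $1+q=(\mathbf 1-\tilde A\zeta)/s$. To compute leverage scores, replace $A$ by a matrix $U$ with orthonormal columns and the same range.

Because of the clipping, each outer step changes $\log z$ and $\log s$ by at most one. Their entries thus stay in $[-\Gamma,\Gamma]$. The only matrices to be inverted are $V^2+\tilde A^{\mathsf T}D\tilde A$ and $U^{\mathsf T}\operatorname{diag}(e^\xi)U$, and both have spectrum in $[e^{-2\Gamma},e^{2\Gamma}]$. When $\|u_k-u_0\|\le R_0$, every number in the computation has magnitude $e^{\mathcal O(\Gamma)}$.

*Step 2: simulation.* Store $\log z$ and $\log s$ as the state. The algorithm is a composition of $\mathcal O(KN)=\mathcal O(\Gamma^4)$ stages. Each stage applies, in parallel, operations of the following kinds:

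- affine maps, clipping and products;
- the exponential on an interval $[-\mathcal O(\Gamma),\mathcal O(\Gamma)]$;
- the logarithm on $[1/m,2]$;
- the map from a diagonal to one of the two inverse matrices above.

Precede each nonlinear operation by clipping its arguments to the ranges found in Step 1. This leaves the exact run unchanged and makes each stage globally $e^{\mathcal O(\Gamma)}$-Lipschitz.

For $Q\ge\Gamma$, each stage can be approximated to uniform error $e^{-Q}$ with depth $Q^{\mathcal O(1)}$ and size $(mQ)^{\mathcal O(1)}$. Affine maps and clipping are exact. For the exponential, use $\mathcal O(Q)$ Taylor terms. For the logarithm, use $\mathcal O(mQ)$ terms of
$$\log t=\log2-\sum_{i\ge1}\frac{(1-t/2)^i}{i},$$
with the powers computed in parallel by repeated squaring. For a matrix $S$ with spectrum in $[e^{-2\Gamma},e^{2\Gamma}]$, use $\mathcal O(Q)$ factors of
$$S^{-1}=e^{-2\Gamma}\prod_{i\ge0}\big(I+E^{2^i}\big),\qquad E=I-e^{-2\Gamma}S.$$
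These formulas use $\mathcal O(Q)$ layers of products on numbers of size $e^{\mathcal O(Q)}$. It suffices to compute each product to accuracy $e^{-CQ^2}$.

The total simulation error is at most $e^{-Q+\mathcal O(\Gamma^5)}$. For any fixed $C'$, a choice $Q=\mathcal O(\Gamma^5)$ makes it smaller than $\eta=e^{-C'\Gamma}$.

*Step 3: exact feasibility.* Let $\hat\zeta$ be the simulated value of $\zeta$ at the end of step $k$. Clip it to a box of radius $e^{\mathcal O(\Gamma)}$ that contains the exact values from Step 1. ReLU units compute
$$t=\max\big\{1,\ \max_j(\tilde A\hat\zeta)_j\big\}$$
exactly, in depth $\mathcal O(\log m)$. Let $\zeta'$ approximate $(1-\eta)(2-t)_+\hat\zeta$ to Euclidean error $\eta$. This is possible uniformly over all inputs, since both factors are bounded. Output $\hat y_k=V\zeta'$.

The rows of $\tilde A$ have norm at most one. So for every input,
$$(A\hat y_k)_j=(\tilde A\zeta')_j\le(1-\eta)\,t\,(2-t)_++\eta\le1,$$
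which proves the first claim.

Under the hypotheses of the second claim, Proposition 3 gives $\tilde A\zeta\le\mathbf 1$. Hence $t\le1+\eta$, and $\|\zeta'-\zeta\|\le2\eta(1+\|\hat\zeta\|)\le\tau$ for large $C'$. Since $\|V\|\le1$ and $\mu\le1$, the error bound in Proposition 3 completes the proof. □

### D.5 Proof of Theorem 3

*The optimal reward.* Every central $d$-dimensional section of $[-1,1]^{2d}$ has volume at least $2^d$ [Vaaler, 1979]. The map $y\mapsto(y,Hy)$ sends $\mathcal Y$ onto such a section and multiplies volume by $2^{d/2}$. Thus $\operatorname{vol}\mathcal Y\ge2^{d/2}$.

By Urysohn's inequality, the Euclidean ball minimizes mean width among convex bodies of given volume. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $\mathbb E\|X\|\ge\sqrt{2d/\pi}$. Therefore
$$\mathbb E\max_{y\in\mathcal Y}X^{\mathsf T}y\ge\sqrt{\frac{2d}\pi}\,\sqrt{\frac d{\pi e}}\ge\frac d4.$$

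*Smoothing.* Let $f$ be a feasible rule of the form (4), and put $k=\lceil\log_2(B+4)\rceil$. By convexity, $\bar f(x)=\mathbb Ef(x+X)$ also takes values in $\mathcal Y$. Gaussian integration by parts gives
$$\mathbb E\,X^{\mathsf T}f(X)=\sum_i\partial_i\bar f_i(0).$$
Each smoothed neuron has the form $\|v\|\,\rho(\hat v^{\mathsf T}x)$, where $\hat v$ is a unit vector and $\rho$ is the Gaussian smoothing of a 1-Lipschitz function. Integrating by parts against Hermite polynomials gives $\|\rho^{(i)}\|_\infty\le\sqrt{(i-1)!}$ for $i\ge1$.

*A bound for bounded networks.* Fix $\lambda>0$ and signs $\varepsilon\in\{\pm1\}^d$. With $e_i$ the standard basis, define
$$\mathcal L_\varepsilon g(x)=\frac1\lambda\sum_i\big[g(x+\lambda\varepsilon_ie_i)-g(x)-\lambda\varepsilon_i\partial_ig(x)\big].$$
This is the generator of a process $(S_t)$ with $S_0=0$ and independent compensated Poisson coordinates. Coordinate $i$ jumps by $\lambda\varepsilon_i$ at rate $1/\lambda$.

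The operator $\mathcal L_\varepsilon$ maps $\rho(\hat v^{\mathsf T}x)$ to another function of $\hat v^{\mathsf T}x$, and it commutes with differentiation. By Taylor's theorem and $\|\hat v\|=1$, the image is bounded by $\frac\lambda2\|\rho''\|_\infty$. After $k$ applications the bound is $(\lambda/2)^k\sqrt{(2k)!}\le\lambda^kk!$.

Let $g_j=(H\bar f)_j$ and $\varphi(t)=\mathbb Eg_j(S_t)$. Feasibility gives $|\varphi|\le1$. The rows of $H$ are unit vectors, so
$$|\varphi^{(k)}(t)|=\big|\mathbb E\,\mathcal L_\varepsilon^kg_j(S_t)\big|\le B\lambda^kk!.$$
On $[0,1/(2\lambda)]$, the Taylor polynomial of $\varphi$ of degree $k-1$ therefore has error at most $B2^{-k}\le1$. In particular, it is bounded by 2 there.

Markov's polynomial inequality states that a polynomial $p$ of degree at most $k$ on an interval of length $l$ satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/l$. It follows that
$$|\mathcal L_\varepsilon g_j(0)|=|\varphi'(0)|\le8\lambda k^2\qquad\text{for all }j\text{ and }\varepsilon. \tag{10}$$

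*Using both boxes.* Define
$$\mathcal D_ig=\partial_ig(0)-\frac{g(\lambda e_i)-g(-\lambda e_i)}{2\lambda}.$$
Then $\sum_i\varepsilon_i\mathcal D_ig=\frac12(\mathcal L_{-\varepsilon}-\mathcal L_\varepsilon)g(0)$. Choosing the signs in (10) accordingly gives $\sum_i|\mathcal D_ig_j|\le8\lambda k^2$. Since $|\bar f_i|\le1$ and $\bar f_i=\sum_jH_{ji}g_j$,
$$\sum_i\partial_i\bar f_i(0)\le\frac d\lambda+\sum_{i,j}H_{ji}\,\mathcal D_ig_j\le\frac d\lambda+8\sqrt d\,\lambda k^2.$$
Taking $\lambda=d^{1/4}/(3k)$ bounds the reward by $6kd^{3/4}$. □
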